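\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem*{ass}{Attack model}
\newtheorem{lem}{Lemma}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Bilinear Compressive Security by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Bilinear Compressive Security} (BCS), a sparse message $x\in\C^n$ is encrypted as $h*Qx$, with a secret matrix $Q$ and a fresh random filter $h$. The main theorem of Flinth, Orlicki, Einsele and Wunder says that, for phase-symmetric filters, $1$-sparse plaintexts never determine the key, and that for $s\geq2$ more than $\max\big(\frac{n(n-1)}{s(s-1)},\,4n-3-2\log_2(n-1)\big)$ plaintexts of sparsity $s$ are needed. Their proof uses an equivalence with phase retrieval, whose proof is deferred, and a phase retrieval bound that rests on non-embedding theorems for projective spaces. We give a self-contained proof without algebraic topology. The first bound comes from counting pairs of coordinates, and the second from counting eigenvalues of finite matrices. The argument also doubles the first bound.
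\end{abstract}

\section{Introduction}

\emph{Compressive security} is the use of a compressed sensing matrix $Q\in\C^{m,n}$ as an encryption key. In the bilinear version BCS, due to Flinth, Orlicki, Einsele and Wunder \cite{bcs}, Alice transmits a sparse message $x$ to Bob as the convolution $h*Qx$, where $h$ is a random filter that she uses only once.

For how many messages can one key be kept? Without the filter, an eavesdropper Eve finds $Q$ from $n$ linearly independent plaintexts and their cyphertexts. With the filter she needs more, and this note gives an elementary explanation.

\subsection{Known plaintext attacks}
The main result of \cite{bcs}, Theorem~5 there, contains two lower bounds on the number $M$ of $s$-sparse plaintexts that Eve needs: a \emph{sparse bound} of order $(n/s)^2$ and a \emph{linear bound} $4n-O(\log n)$. Its proof first translates key recovery into phase retrieval, by a theorem whose proof is left to a full version. The sparse bound is then derived from a criterion on Hermitian matrices of rank at most two \cite{bcmn}.

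The linear bound is the difficult part. It is quoted from Heinosaari, Mazzarella and Wolf \cite{hmw}, who show that injective measurements embed $\C P^{n-1}$ smoothly in a Euclidean space and then apply Mayer's non-embedding theorem \cite{mayer}. That theorem is in turn deduced from the Atiyah--Singer index theorem.

\subsection{Security by counting}
We prove both bounds (Theorem~\ref{th:main}) without any of these results. Comparing two keys of rank one shows that certain linear maps $L_u$ are injective, and the sparse bound follows at once. For the linear bound, we turn the $L_u$ into anticommuting matrices and count eigenvalues. The count shows that
\begin{equation}\label{eq:div}
2^{2n-1}\quad\text{divides}\quad 2^{\lfloor M/2\rfloor}\binom{2n-2}{n-1},
\end{equation}
which forces $M$ to be large. Apart from linear algebra, we use only the Stone--Weierstrass theorem, the integrals of monomials over a sphere, and Legendre's formula for the power of $2$ in a factorial.

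\subsection{Related work}
\emph{Phase retrieval.} Lemma~\ref{lem:inj} adapts a known injectivity criterion to keys, see \cite{bcmn} and \cite[Theorem~2.2]{wx}. Counting pairs of coordinates is the idea of \cite{bcs}; we add that each pair must be covered twice. The inequality in Lemma~\ref{lem:linear} is known for phase retrieval \cite{hmw,wx}, with slight refinements in some dimensions, and our contribution is its proof. An algebraic proof exists for $n=2^k+1$ \cite{cehv}. Passing to the hyperplane orthogonal to one measurement vector is a device that Huang and Kim \cite{hk} used, together with Pontryagin classes, for $n=4$.

\emph{A note on the origin of the tools.} Obtaining divisibility by powers of $2$ from spin representations is the classical route to non-embedding theorems \cite{ah,mayer,fs}. Lemma~\ref{lem:commute} is a standard property of Toeplitz operators \cite{coburn,bms}. The polynomial in Lemma~\ref{lem:count} is an elementary substitute for the Riemann--Roch number of a vector bundle. Its construction is close to Hawkins' quantization of vector bundles \cite{hawkins}, and we show that it is a polynomial by the Koszul complex argument familiar from $K$-theory \cite{atiyah}. Everything we need from these theories is proved below.

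\subsection{Structure of the article}
Section~\ref{sec:model} recalls the scheme and the attack. Section~\ref{sec:security} contains the proof and a discussion of the statement, and Section~\ref{sec:conclusion} concludes.

\section{System model}\label{sec:model}
The setting is that of \cite{bcs}.

\subsection{Encryption and decryption}
Alice and Bob share a key $Q\in\C^{m,n}$. The cyphertext of $x\in\C^n$ is $h*Qx$, where $h\in\C^m$ is drawn from a public distribution $\mathcal D$, independently for each transmission. Bob decrypts by sparse blind deconvolution, which plays no role here. Of the convolution we use only its bilinearity.

\subsection{Attack model}
\begin{ass}
Eve knows $\mathcal D$ and picks plaintexts $x_1,\dots,x_M\in\C^n$. For each $k$, she learns the exact distribution of $h*Qx_k$. She has no prior information on $Q$.
\end{ass}

\section{Security analysis}\label{sec:security}
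We ask: \emph{How large must $M$ be if Eve's data determine every key?} We assume $n\geq2$ unless stated otherwise.

\subsection{Preliminaries}
The following notions are from \cite{bcs}. A unit scalar is a $\theta\in\C$ with $|\theta|=1$, and $\sim$ denotes equality in distribution.

\begin{defi}
(a) The vectors $(x_k)_{k\in[M]}$ \emph{retrieve the key} if $h*Qx_k\sim h*Q'x_k$ for all $k$ implies $Q=\theta Q'$ for a unit scalar $\theta$.

(b) The filter is \emph{phase-symmetric} if $\theta h\sim h$ for all unit scalars $\theta$.
\end{defi}

From now on, $h$ is phase-symmetric. For $u\in\C^n$, define the real-linear map $L_u:\C^n\to\R^{1+M}$ by
\[
L_uv=\big(\Im u^*v,\ \Re u^*x_1x_1^*v,\ \dots,\ \Re u^*x_Mx_M^*v\big).
\]

\begin{lem}\label{lem:inj}
If the $x_k$ retrieve the key, then $L_u$ is injective for every $u\neq0$.
\end{lem}
\begin{proof}
Let $L_uv=0$. Then, for every $k$,
\[
|(u+v)^*x_k|^2-|(u-v)^*x_k|^2=4\Re u^*x_kx_k^*v=0.
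\]
Fix $0\neq g\in\C^m$. The keys $Q_\pm=g(u\pm v)^*$ thus satisfy $Q_+x_k=\theta_kQ_-x_k$ with unit scalars $\theta_k$, so
\[
h*Q_+x_k=(\theta_kh)*Q_-x_k\sim h*Q_-x_k .
\]
Since the $x_k$ retrieve the key, $u+v=\theta(u-v)$ for a unit scalar $\theta$, and $\theta\neq-1$ because $u\neq0$. So $v=\frac{\theta-1}{\theta+1}u$ is a purely imaginary multiple of $u$, and $\Im u^*v=0$ gives $v=0$.
\end{proof}

\subsection{The sparse bound: Counting pairs}

\begin{lem}\label{lem:sparse}
If $M$ vectors that are $s$-sparse retrieve the key, then $Ms(s-1)\geq2n(n-1)$.
\end{lem}
\begin{proof}
Let $e_j\neq e_l$ be standard basis vectors. By Lemma~\ref{lem:inj}, the map $\lambda\mapsto L_{e_j}(\lambda e_l)$ is injective on $\C\cong\R^2$, so at least two of its coordinates are not identically zero. The first coordinate vanishes, and the one belonging to $x_k$ vanishes unless $j$ and $l$ both lie in the support of $x_k$. Hence each of the $n(n-1)$ ordered pairs $(j,l)$ lies in the supports of at least two of the vectors. Each support contains at most $s(s-1)$ such pairs.
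\end{proof}

\subsection{A tool: Counting eigenvalues}\label{sec:tool}
Let $d\geq1$, and let $S$ be the unit sphere of $\C^d$ with its uniform probability measure.

\begin{defi}
A \emph{field of degree} $\ell\in\Z$ is a continuous matrix-valued function $f$ on $S$ with $f(\theta u)=\theta^\ell f(u)$ for all unit scalars $\theta$. A \emph{projection field} is a field of degree $0$ whose values are orthogonal projections.
\end{defi}

Let $H_t\subset L^2(S)$ be the space of homogeneous polynomials of degree $t$ in $u_1,\dots,u_d$. It has dimension $\binom{t+d-1}{d-1}$. The monomials $u^\beta$ are orthogonal, and \cite[Section~1.4]{rudin}
\begin{equation}\label{eq:monomial}
\|u^\beta\|^2=\frac{(d-1)!\,\beta_1!\cdots\beta_d!}{(|\beta|+d-1)!}.
\end{equation}
Let $E_t$ be the orthogonal projection onto $H_t$. On vector-valued functions, $E_t$ acts entrywise and fields act by multiplication. We write $A_t\approx B_t$ if $A_t-B_t\to0$ in operator norm as $t\to\infty$.

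\begin{lem}\label{lem:commute}
Every field $f$ of degree $\ell$ satisfies $E_{t+\ell}f\approx fE_t$.
\end{lem}
\begin{proof}
It suffices to treat scalar fields. For $f=u_j$, the difference is $D_j=E_{t+1}u_j(I-E_t)$, since $u_jH_t\subset H_{t+1}$. If $|\beta|=t+1$, then \eqref{eq:monomial} gives $u_jE_t(\bar u_ju^\beta)=\frac{\beta_j}{t+d}u^\beta$. As $\sum_j|u_j|^2=1$,
\[
\sum_{j=1}^d D_jD_j^*=\Big(1-\frac{t+1}{t+d}\Big)E_{t+1}\approx0 .
\]
This proves the claim for each $u_j$. It passes to adjoints and products, and, within a fixed degree, to linear combinations and uniform limits. By the Stone--Weierstrass theorem, $f$ is a uniform limit of polynomials $p$ in $u$ and $\bar u$. Averaging $\theta^{-\ell}p(\theta u)$ over unit scalars $\theta$ does not increase the error, and it keeps only those monomials that are fields of degree $\ell$.
\end{proof}

We write $\Delta r(t)=r(t+1)-r(t)$.

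\begin{lem}\label{lem:count}
To every projection field $\Pi$ one can assign a polynomial $r_\Pi$ with $r_\Pi(\Z)\subset\Z$, such that:
\begin{enumerate}
\item[(i)] $r_{I}(t)=N\binom{t+d-1}{d-1}$ for the $N\times N$ identity $I$;
\item[(ii)] $r_{b^*b}(t)=r_{bb^*}(t+\ell)$ if $b$ is a field of degree $\ell$ for which $b^*b$ and $bb^*$ are projection fields;
\item[(iii)] $r_{\Pi+\Pi'}=r_\Pi+r_{\Pi'}$ if $\Pi\Pi'=0$.
\end{enumerate}
\end{lem}
\begin{proof}
For a $p\times q$ field $f$ of degree $\ell$, regard $T_t(f)=E_{t+\ell}fE_t$ as a map $H_t^q\to H_{t+\ell}^p$ of finite-dimensional spaces. By Lemma~\ref{lem:commute},
\begin{equation}\label{eq:mult}
\begin{split}
T_t(f)^*T_t(f)&\approx T_t(f^*f),\\
T_t(f)T_t(f)^*&\approx T_{t+\ell}(ff^*).
\end{split}
\end{equation}
Let $\rho_\Pi(t)$ be the number of eigenvalues above $\frac12$, with multiplicity, of the Hermitian matrix $T_t(\Pi)$. By \eqref{eq:mult}, $T_t(\Pi)^2\approx T_t(\Pi)$, so for large $t$ no eigenvalue lies in $[\frac14,\frac34]$. A Hermitian perturbation moves the ordered eigenvalues by at most its norm. Hence a perturbation of norm below $\frac14$ does not change the count.

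We check (i)--(iii) for $\rho$ and large $t$. Property (i) is the dimension of $H_t^N$. Property (ii) follows from \eqref{eq:mult}, because $T^*T$ and $TT^*$ have the same nonzero eigenvalues. Next, $\rho$ is clearly additive over diagonal blocks. So (iii) follows from (ii) for the block row $b=[\,\Pi\ \ \Pi'\,]$, which has $b^*b=\operatorname{diag}(\Pi,\Pi')$ and $bb^*=\Pi+\Pi'$.

It remains to show that $\rho_\Pi$ is eventually a polynomial. For $0\leq j<d$, consider the field of degree $1$
\[
c_j(u):\Lambda^j\C^d\to\Lambda^{j+1}\C^d,\qquad \omega\mapsto u\wedge\omega,
\]
and put $c_{-1}=c_d=0$. Extend $u$ to an orthonormal basis of $\C^d$. Then $c_j^*c_j$ projects $\Lambda^j\C^d$ onto the span of the basis wedges without $u$, and $c_{j-1}c_{j-1}^*$ onto the span of those with $u$. So, with $b_j=c_j\otimes\Pi$, we have an orthogonal decomposition
\[
I_{\Lambda^j\C^d}\otimes\Pi=b_j^*b_j+b_{j-1}b_{j-1}^*,\qquad 0\leq j\leq d.
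\]
Fix a large $t$ and put $z_j=\rho_{b_j^*b_j}(t+j)$, with $z_{-1}=z_d=0$. By (iii) and (ii),
\[
\tbinom dj\rho_\Pi(t+j)=z_j+z_{j-1}.
\]
The alternating sum over $j$ telescopes, so $\Delta^d\rho_\Pi(t)=0$ for all $t$ from some $t_0$ on. For these $t$, Newton's interpolation formula shows that $\rho_\Pi(t)$ equals
\[
r_\Pi(t):=\sum_{j=0}^{d-1}\Delta^j\rho_\Pi(t_0)\binom{t-t_0}{j}.
\]
This polynomial takes integer values on all of $\Z$. Since (i)--(iii) hold for all large integers $t$, they are identities of polynomials.
\end{proof}

\subsection{The linear bound and the main theorem}
Let $\alpha$ be the number of ones in the binary expansion of $n-1$.

\begin{lem}\label{lem:linear}
If $M$ vectors retrieve the key, then $M\geq4n-2-2\alpha$.
\end{lem}
\begin{proof}
\emph{Step 1: Isometries.} Put $d=n-1$. Choose a $d$-dimensional subspace of $\C^n$ orthogonal to $x_M$, and identify its unit sphere with $S$ by means of an orthonormal basis. For $u\in S$, the last coordinate of $L_u$ vanishes. We drop it, and by Lemma~\ref{lem:inj} obtain an injective real-linear map $L_u:\C^n\cong\R^{2n}\to\R^M$. Then
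\[
J_u=L_u(L_u^TL_u)^{-1/2}
\]
is an isometry that depends continuously on $u$. For a unit scalar $\theta$ we have $L_{\theta u}v=L_u(\bar\theta v)$, and $v\mapsto\bar\theta v$ is orthogonal. Therefore
\begin{equation}\label{eq:equiv}
J_{\theta u}v=J_u(\bar\theta v).
\end{equation}

\emph{Step 2: Anticommuting matrices.} Take pairwise anticommuting Hermitian matrices $\gamma_1,\dots,\gamma_M$ of size $N=2^{\lfloor M/2\rfloor}$ with $\gamma_k^2=I$. (The standard construction starts from the $1\times1$ matrix $1$ and repeatedly replaces a family $(\gamma_k)$ by $(\gamma_k\otimes\sigma_3)$, $I\otimes\sigma_1$, $I\otimes\sigma_2$, where the $\sigma$'s are the Pauli matrices. For even $M$, discard one matrix at the end.) Set
\[
\Gamma_u(v)=\sum_{k=1}^M(J_uv)_k\,\gamma_k .
\]
Since $J_u$ is an isometry,
\[
\Gamma_u(v)\Gamma_u(v')+\Gamma_u(v')\Gamma_u(v)=2\Re(v^*v')\,I .
\]
So the $2n$ Hermitian matrices $X_j=\Gamma_u(e_j)$ and $Y_j=\Gamma_u(\ii e_j)$ also anticommute pairwise and square to $I$. Put
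\[
a_j(u)=\tfrac12(X_j+\ii Y_j),\qquad j=1,\dots,n.
\]
The map $v\mapsto\Gamma_u(v)+\ii\Gamma_u(\ii v)$ is conjugate-linear, so \eqref{eq:equiv} shows that $a_j$ is a field of degree $1$. Multiplying out gives
\[
P_j:=a_ja_j^*=\tfrac12(I-\ii X_jY_j),\qquad a_j^*a_j=I-P_j .
\]
The matrix $\ii X_jY_j$ is Hermitian, squares to $I$, and commutes with $X_l$ and $Y_l$ for $l\neq j$. So the $P_j$ are commuting projection fields, and $P_j$ commutes with $a_l$ for $l\neq j$.

\emph{Step 3: Counting.} Let $\Pi_0=I$ and $\Pi_j=P_1\cdots P_j$. The field $b=a_j\Pi_{j-1}$ has degree $1$, with $b^*b=\Pi_{j-1}-\Pi_j$ and $bb^*=\Pi_j$. By Lemma~\ref{lem:count},
\[
r_{\Pi_{j-1}}(t)=r_{\Pi_j}(t)+r_{\Pi_j}(t+1)=(2+\Delta)\,r_{\Pi_j}(t).
\]
Applying this for $j=1,\dots,n$ yields
\begin{equation}\label{eq:key}
(2+\Delta)^n\,r_{\Pi_n}(t)=N\binom{t+d-1}{d-1}.
\end{equation}
As $\Delta$ lowers degrees, the binomial series inverts $(2+\Delta)^n$ on polynomials. With Pascal's rule, we get
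\[
r_{\Pi_n}(t)=N\sum_{j=0}^{d-1}\binom{-n}{j}2^{-n-j}\binom{t+d-1}{d-1-j}.
\]
At $t=1-d$, only the term $j=d-1$ survives. Since $n=d+1$,
\[
|r_{\Pi_n}(1-d)|=\frac{N}{2^{2d}}\binom{2d-1}{d-1}=\frac{N}{2^{2d+1}}\binom{2d}{d}.
\]
This number is an integer, which is \eqref{eq:div}. By Legendre's formula, the exponents of $2$ in $d!$ and $(2d)!$ are $d-\alpha$ and $2d-\alpha$, so its exponent in $\binom{2d}d$ is $\alpha$. Hence $\lfloor M/2\rfloor+\alpha\geq2d+1=2n-1$.
\end{proof}

\begin{rem}
A reader who knows the ring $K(\C P^{d-1})\cong\Z[\Delta]/(\Delta^d)$ \cite{atiyah} can skip Section~\ref{sec:tool}. The ranges of the $\Pi_j$ are vector bundles on $\C P^{d-1}$, equation \eqref{eq:key} becomes $(2+\Delta)^n[\Pi_n]=N$, and \eqref{eq:div} says that the coefficient of $\Delta^{d-1}$ in $[\Pi_n]$ is an integer. The proof above does not depend on this remark.
\end{rem}

We now obtain the main theorem of \cite{bcs}.

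\begin{theo}\label{th:main}
Let $h$ be phase-symmetric and $n\geq3$. Then $s$-sparse vectors $(x_k)_{k\in[M]}$ fail to retrieve the key
\begin{enumerate}
\item[(a)] for every $M$, if $s=1$;
\item[(b)] for $M\leq\max\big(\frac{n(n-1)}{s(s-1)},\,4n-3-2\log_2(n-1)\big)$, if $s\geq2$.
\end{enumerate}
For $n=2$, the same holds with the second entry of the maximum replaced by $3$.
\end{theo}
\begin{proof}
Suppose that the vectors retrieve the key. Lemma~\ref{lem:sparse} excludes $s=1$, and for $s\geq2$ it gives $M\geq\frac{2n(n-1)}{s(s-1)}>\frac{n(n-1)}{s(s-1)}$.

For $n\geq3$ we have $2^\alpha<\sqrt2\,(n-1)$. Indeed, $\alpha=1$ for $n=3$, and $2^\alpha\leq n<\sqrt2\,(n-1)$ for $n\geq4$. So Lemma~\ref{lem:linear} gives
\[
M\geq4n-2-2\alpha>4n-3-2\log_2(n-1).
\]
For $n=2$, it gives $M\geq4$.
\end{proof}

Let us compare this with the statement in \cite{bcs}. The hypothesis $s\leq m$ made there is not needed. The boundary case $M=\frac{n(n-1)}{s(s-1)}$ is included there, although the count in \cite{bcs} treats only the strict inequality. The factor $2$ in Lemma~\ref{lem:sparse} covers this case.

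No restriction on $n$ is printed in \cite{bcs}, but ours cannot be removed. Let $h$ be the identity filter times a uniformly random unit scalar, and take the $n^2$ plaintexts
\[
e_j,\qquad e_j+e_l,\qquad e_j+\ii e_l\qquad(j<l).
\]
The second moments of the cyphertexts are the matrices $Qx_kx_k^*Q^*$, and the $x_kx_k^*$ span $\C^{n,n}$. Eve thus learns the product of every entry of $Q$ with the conjugate of every entry, which determines $Q$ up to a unit scalar. For $n=1$, this refutes (a). For $n=2$, four plaintexts retrieve the key although $4n-3-2\log_2(n-1)=5$, so the value $3$ in Theorem~\ref{th:main} is optimal. The example also shows that for $s=2$, the bound $M\geq n^2-n$ of Lemma~\ref{lem:sparse} is asymptotically sharp.

\section{Conclusion}\label{sec:conclusion}
Both security bounds for BCS follow from the injectivity of the maps $L_u$. The sparse bound needs only a count of pairs. The linear bound, previously drawn from non-embedding theorems, reduces to the fact that the solution of the difference equation \eqref{eq:key} takes integer values.

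Like the original theorem, ours concerns the exact recovery of every key, and the indistinguishable keys it produces have rank one. How many plaintexts reveal a typical key, or a useful approximation of it, is a separate question.

\end{document}
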